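# AN IMPLICIT-FUNCTION THEOREM FOR HÖLDER FUNCTIONS UNDER AN ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

Robinson's implicit-function theorem solves $F(x,y)=0$ when $F$ is Lipschitzian in $y$ and is strongly approximated in $x$ by a function $f$ that has a Lipschitzian inverse near the origin. We replace strong approximation by conditions under which $F(\cdot,y)-f$ need be neither small nor Lipschitzian. For functions with values in a Hilbert space we require, uniformly in $y$, that $F(\cdot,y)$ have a Lipschitzian inverse on its range, that its increments make an angle at most $\theta\in[\pi/2,\pi)$ with those of $f$, and that $F(\cdot,y)-f$ have modulus of continuity $o(r^\alpha)$, where $\alpha=(1-\sin\theta)/(1+\sin\theta)$. A version with a larger exponent holds in all normed spaces and contains Robinson's theorem.

Counterexamples in $\ell_2$ show that uniform continuity suffices for no $\theta>\pi/2$, and that the relation between angle and exponent has the right order at both ends of its range. We conclude with a version for generalized equations.

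## 1. Introduction

This paper proves an implicit-function theorem in which the approximating function controls the directions of the increments of the given function, but not their lengths. Our starting point is Theorem 3.2 of Robinson [21]. There $F(x_0,y_0)=0$, $F$ is Lipschitzian in $y$, and $f$ has a Lipschitzian inverse on a neighborhood of $f(x_0)=0$. If the Lipschitz modulus of $F(\cdot,y)-f$ becomes arbitrarily small near $(x_0,y_0)$, then $F(x,y)=0$ has a locally unique Lipschitzian solution $x(y)$.

We reach the same conclusion when $F(\cdot,y)-f$ is only Hölder continuous, provided that $F(\cdot,y)$ has a Lipschitzian inverse on its range and that its increments are not too nearly opposite to those of $f$, all uniformly in $y$. Nothing is assumed about the size of that range, and no compactness is used. For values in a Hilbert space and Hölder exponent $\alpha\in(0,1)$, any bound less than
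$$\pi/2+2\arctan\sqrt\alpha$$
on the angle between the increments is enough. For the bound $\pi/2$, uniform continuity is enough.

We also show that this exchange of continuity for angle cannot be avoided. If $\theta^*(\alpha)$ is the supremum of the bounds that suffice for exponent $\alpha$ in Hilbert space, then
$$\frac{\pi}{2}\sqrt\alpha\le\theta^*(\alpha)-\frac\pi2\le40\sqrt\alpha,\qquad \frac{1-\alpha}{35}\le\pi-\theta^*(\alpha)\le\frac\pi2(1-\alpha).\tag{1.1}$$
We do not determine the exact value of $\theta^*(\alpha)$.

One line of earlier work allows larger, but still Lipschitzian, errors of approximation. Dontchev and Rockafellar [10] treated looser approximations in the setting of the generalized equations of [20]. Páles [19] extended Clarke's inverse-function theorem [7] to Banach spaces, using convex sets of linear operators as approximations. Izmailov [13] in finite dimensions, and Cibulka and Dontchev [6] in Banach spaces, combined this kind of approximation with generalized equations. Large Lipschitzian errors can also be handled by the method of continuity, as in the homotopy theorem of Chaffey, Kharitenko, Forni and Sepulchre [4]. Without a Lipschitz bound that method cannot take its first step.

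A second line of work needs no Lipschitz bound but restricts the angle to $\pi/2$. Minty [17] and Browder [3] showed that $I+G$ is onto when $G$ is a continuous monotone operator on a Hilbert space. This is the endpoint case of Corollary 3.4 below, and Theorem 4.2 shows that it fails for every larger angle. Deimling [9] treated continuous accretive operators on Banach spaces; outside Hilbert space our results do not contain his. Recently Brito, Lara and Yuan [2] replaced monotonicity by a radial inequality, under assumptions of compactness, weak continuity or weak closedness.

Angle bounds beyond $\pi/2$ have appeared in other settings. Chen, Zhao and Khong [5] use them to prove stability of feedback equations whose solvability is assumed. Kovalev, Onninen and Rajala [15] use a related differential condition to invert Sobolev mappings of $\mathbf R^n$. Our problem is an infinite-dimensional one, since in $\mathbf R^n$ invariance of domain supplies the solutions. How badly that principle fails in general is shown by the nonsurjective expanding maps of Morel and Steinlein [18] and of Ives and Preiss [12].

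Four sections follow. In §2 we define approximation in angle and compare it with strong approximation. In §3 we prove an openness lemma, a perturbation lemma and the implicit-function theorem. The counterexamples are in §4, and §5 treats generalized equations.

## 2. Approximation in angle

All linear spaces are real. In this section $\Xi$ is a subset of a metric space $(X,d)$, and $Z$ is a normed linear space. We write $B(x,\rho)$ for a closed ball. When a pair of points $x,x'$ is understood, $\Delta g$ means $g(x)-g(x')$. As in [21],
$$\delta(g,\Xi)=\inf\{\|\Delta g\|/d(x,x') : x,x'\in\Xi,\ x\ne x'\}.$$

**DEFINITION 2.1.** Let $0<\sigma\le1$ and $f,F:\Xi\to Z$. We say that $f$ *approximates $F$ in angle* on $\Xi$ with constant $\sigma$, and write $f\angle_\sigma F$, if for each pair of points of $\Xi$,
$$\|\Delta F+\lambda\Delta f\|\ge\sigma\|\Delta F\|\quad\text{for all }\lambda\ge0 .$$

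The first proposition explains the name and gives the inequality that determines our exponent in Hilbert space.

**PROPOSITION 2.2.** *Let $Z$ be an inner-product space, $\theta\in[\pi/2,\pi)$ and $\sigma=\sin\theta$. Two vectors satisfy $\|v+\lambda u\|\ge\sigma\|v\|$ for all $\lambda\ge0$ if and only if $\langle u,v\rangle\ge\cos\theta\,\|u\|\|v\|$. In that case*
$$\langle u+tv,tv\rangle\le\frac{1+\sigma}{2\sigma}\|u+tv\|^2\quad\text{for all }t>0.\tag{2.1}$$

PROOF. We may assume that $u,v\ne0$. If $\psi$ is the angle between them, the minimum of $\|v+\lambda u\|$ over $\lambda\ge0$ is $\|v\|$ when $\psi\le\pi/2$, and $\|v\|\sin\psi$ otherwise. This proves the equivalence.

By homogeneity it suffices to prove (2.1) for $t=1$. Since $\cos\theta=-\sqrt{1-\sigma^2}$,
$$\|u+v\|^2-\sigma(\|v\|^2-\|u\|^2)\ge\big(\sqrt{1+\sigma}\,\|u\|-\sqrt{1-\sigma}\,\|v\|\big)^2\ge0 .$$
Now use $2\langle u+v,v\rangle=\|u+v\|^2+\|v\|^2-\|u\|^2$. ∎

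A *modulus* for $g$ is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\|\Delta g\|\le\omega(d(x,x'))$ for all pairs.

**DEFINITION 2.3.** Put
$$\alpha(\sigma)=\begin{cases}(1-\sigma)/(1+\sigma)&\text{if $Z$ is an inner-product space,}\\ 1-\sigma/2&\text{otherwise.}\end{cases}$$
A modulus $\omega$ is *admissible* for $\sigma$ if $\omega(r)/r^{\alpha(\sigma)}\to0$ as $r\downarrow0$.

Since $\alpha(\sigma)<1$, Lipschitz moduli are always admissible. The next proposition relates our conditions to the Lipschitzian theory.

**PROPOSITION 2.4.** *Suppose that $h=F-f$ is Lipschitzian on $\Xi$ with constant $\eta$, and that $\delta(f+th,\Xi)\ge c>0$ for all $t\in[0,1]$. Then $f\angle_\sigma F$ with $\sigma=c/(c+\eta)$. In particular, this holds with $c=\delta(f,\Xi)-\eta$ if that number is positive.*

PROOF. Given $\lambda\ge0$, put $t=1/(1+\lambda)$, so that $\Delta f+t\Delta h=t(\Delta F+\lambda\Delta f)$. Then
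$$\|\Delta F\|\le\|\Delta f+t\Delta h\|+\eta\,d(x,x')\le(1+\eta/c)\|\Delta f+t\Delta h\|\le\sigma^{-1}\|\Delta F+\lambda\Delta f\|.$$
The last assertion follows from the triangle inequality. ∎

## 3. Openness and implicit functions

The main step is to show that $I+tG$ is open for small $t$, although $tG$ need not be a contraction. We do so by estimating the radius of the largest hole in the range. With $\kappa=1/(1-\alpha(\sigma))$, continuity makes this radius $o(t^\kappa)$, while the angle condition prevents it from shrinking faster than $t^\kappa$ as $t\downarrow0$.

The same balance of exponents occurs in the uniqueness theorem of Krasnosel'skii and Krein [16] for differential equations. The choice of $u$ in the Hilbert case below adapts the extension argument of Minty [17] and of Debrunner and Flor [8].

**LEMMA 3.1.** *Let $Z$ be a Banach space, $B=B(0,R)\subset Z$ with $R>0$, and $G:B\to Z$ with $G(0)=0$. Suppose that $I\angle_\sigma G$ on $B$ and that $G$ has a modulus $\omega$ admissible for $\sigma$. Then $(I+tG)(B)$ is a neighborhood of the origin for every $t>0$.*

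PROOF. Write $g_t=I+tG$, $\alpha=\alpha(\sigma)$ and $\kappa=1/(1-\alpha)$. Thus $\kappa=(1+\sigma)/(2\sigma)$ if $Z$ is a Hilbert space, and $\kappa=2/\sigma$ otherwise. Definition 2.1 with $\lambda=1/t$ gives
$$t\|\Delta G\|\le\sigma^{-1}\|\Delta g_t\|,\qquad\|\Delta z\|\le(1+\sigma^{-1})\|\Delta g_t\|.\tag{3.1}$$
So $g_t$ is one-to-one and, being continuous, has closed range. Let $L>0$ be a bound for $\|G\|$ on $B$, and put $t_0=R/(4L)$. For $0<t\le t_0$ define
$$D_t(w)=\operatorname{dist}(w,g_t(B)),\qquad m(t)=\sup\{D_t(w):\|w\|\le R/2-tL\}.$$

*Step 1: $m(t)=o(t^\kappa)$ as $t\downarrow0$.* Let $\|w\|\le R/2-tL$ and $D=D_t(w)$. Then $D\le\|g_t(w)-w\|\le tL$. For any $z\in B$, the point $z'=w-tG(z)$ lies in $B$ and satisfies
$$z'-z=w-g_t(z),\qquad g_t(z')-w=t\,(G(z')-G(z)).$$
Hence $D\le t\,\omega(\|g_t(z)-w\|)$.

Given $\epsilon>0$, choose $r_\epsilon>0$ so that $\omega(r)\le\epsilon r^\alpha$ on $(0,r_\epsilon]$. If $tL<r_\epsilon$ and $D>0$, we let $\|g_t(z)-w\|$ tend to $D$ and obtain $D\le\epsilon tD^\alpha$. Therefore $m(t)\le(\epsilon t)^\kappa$ for all small $t$.

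*Step 2: for $0<t<t'\le t_0$,*
$$m(t)\ge[1-\kappa(1-t/t')]\,m(t').\tag{3.2}$$
We may assume that the bracket is positive. Fix $w'$ with $\|w'\|\le R/2-t'L$ and $D_{t'}(w')>0$, and put $p(z)=g_{t'}(z)-w'$. Let $Q$ be the closed convex hull of $G(B)$. For $u\in Q$, the point $w=w'-(t'-t)u$ satisfies $\|w\|\le R/2-tL$ and
$$g_t(z)-w=p(z)-(t'-t)(G(z)-u)\qquad(z\in B).\tag{3.3}$$

If $Z$ is not a Hilbert space, choose $z_1$ with $\|p(z_1)\|\le(1+\epsilon)D_{t'}(w')$ and take $u=G(z_1)$. By (3.1),
$$t'\|G(z)-u\|\le\sigma^{-1}\|p(z)-p(z_1)\|\le(2+\epsilon)\sigma^{-1}\|p(z)\|.$$
For small $\epsilon$, (3.3) then gives $m(t)\ge D_t(w)\ge[1-(2+\epsilon)\sigma^{-1}(1-t/t')]D_{t'}(w')$. Letting $\epsilon\downarrow0$ and varying $w'$ proves (3.2).

If $Z$ is a Hilbert space, we claim that some $u\in Q$ satisfies
$$t'\langle p(z),G(z)-u\rangle\le\kappa\|p(z)\|^2\quad\text{for all }z\in B.\tag{3.4}$$
As $Q$ is weakly compact, it suffices to treat finitely many points $z_1,\dots,z_n$. Write $p_i=p(z_i)$, $G_i=G(z_i)$ and
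$$A_{ij}=t'\langle p_i,G_i-G_j\rangle-\kappa\|p_i\|^2 .$$
By (2.1), $t'\langle p_i-p_j,G_i-G_j\rangle\le\kappa\|p_i-p_j\|^2$. So for every probability vector $\mu$, symmetrization gives
$$\sum_{i,j}\mu_i\mu_jA_{ij}\le\frac\kappa2\sum_{i,j}\mu_i\mu_j\|p_i-p_j\|^2-\kappa\sum_i\mu_i\|p_i\|^2=-\kappa\Big\|\sum_i\mu_ip_i\Big\|^2\le0.$$
By the minimax theorem for matrix games, there is a probability vector $\nu$ with $\sum_jA_{ij}\nu_j\le0$ for all $i$. The point $u=\sum_j\nu_jG_j$ satisfies (3.4) at each $z_i$, which proves the claim.

Taking the inner product of (3.3) with $p(z)$ and using (3.4), we get
$$\|g_t(z)-w\|\ge[1-\kappa(1-t/t')]\,\|p(z)\|\qquad(z\in B),$$
and (3.2) follows again.

*Step 3: conclusion.* Apply (3.2) $n$ times with ratio $(t/t')^{1/n}$, and let $n\to\infty$. This gives $m(t)\ge(t/t')^\kappa m(t')$. Letting $t\downarrow0$ and using Step 1, we find that $m(t')=0$. Since the ranges are closed, $g_t(B)\supset B(0,R/4)$ for all $t\in(0,t_0]$.

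Finally, suppose that $g_t(B)\supset B(0,\rho)$ and $t\le t'\le(1+\sigma/2)t$. By (3.1), the function $(t'-t)G\circ g_t^{-1}$ has Lipschitz constant $1/2$ on $B(0,\rho)$, and it vanishes at the origin. So for $\|w'\|\le\rho/2$ the map $w\mapsto w'-(t'-t)G(g_t^{-1}(w))$ has a fixed point in $B(0,\rho)$. This means that $g_{t'}(B)\supset B(0,\rho/2)$. Every $t>t_0$ is reached in finitely many such steps. ∎

The next lemma plays the part of the perturbation lemma in [21]. The function $s$ in it need not be one-to-one, which will be useful in §5.

**LEMMA 3.2.** *Let $(\Omega,d)$ be a complete metric space, $Z$ a normed linear space, and $B=B(0,R)\subset Z$. Let $s:B\to\Omega$ be Lipschitzian, let $h:\Omega\to Z$ have a modulus $\omega$ admissible for $\sigma$, and put $G=I+h\circ s$. Assume that for some positive $c$ and $\rho$:*

1. *$I\angle_\sigma G$ on $B$;*
2. *$\|G(z)-G(z')\|\ge c\,d(s(z),s(z'))$ for $z,z'\in B$;*
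3. *$\rho+\omega(\rho/c)<R$ and $\|G(0)\|<\rho$.*

*Then $G$ has a zero in $B$.*

PROOF. We first show that $\inf_B\|G\|=0$, beginning with the case of complete $Z$. If $\|G(z)-G(0)\|\le\rho$, then $\|z\|\le\rho+\omega(\rho/c)<R$ by hypotheses 2 and 3. Hence $g_t=I+tG$ satisfies
$$\|g_t(z)-g_t(0)\|\ge t\rho-R\quad\text{when }\|z\|=R.\tag{3.5}$$
If $\ell$ is a Lipschitz constant for $s$, then $G$ has the admissible modulus $r+\omega(\ell r)$. Lemma 3.1, translated to each interior point of $B$, shows that $g_t(\operatorname{int}B)$ is open. Also $g_t(B)$ is closed, by (3.1).

Let $t$ be so large that $t\|G(0)\|<t\rho-R$, and let $W$ be the open ball of radius $t\rho-R$ about $g_t(0)=tG(0)$. By (3.5), the set $W\cap g_t(B)$ is nonempty, open and closed in $W$, so it equals $W$. As $0\in W$, there is $z_t\in B$ with $G(z_t)=-z_t/t$. Thus $\inf_B\|G\|=0$.

If $Z$ is incomplete, extend $s$ by continuity to the corresponding ball of the completion of $Z$. The hypotheses persist, and $B$ is dense in that ball, so again $\inf_B\|G\|=0$.

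Now take $z_n\in B$ with $G(z_n)\to0$. By hypothesis 2, $s(z_n)$ converges to some $x\in\Omega$. Then $z_n=G(z_n)-h(s(z_n))$ converges in $Z$ to $-h(x)$, which is a zero of $G$ in $B$. ∎

We can now prove the main result.

**THEOREM 3.3.** *Let $X$ be a complete metric space, $Y$ a metric space and $Z$ a normed linear space. Let $\Xi$ and $H$ be neighborhoods of $x_0\in X$ and $y_0\in Y$. Let $F:\Xi\times H\to Z$ and $f:\Xi\to Z$ satisfy $F(x_0,y_0)=0$ and $f(x_0)=0$. Assume that for some $\sigma\in(0,1]$ and $c>0$:*

a. *$f\angle_\sigma F(\cdot,y)$ on $\Xi$ for each $y\in H$, and the functions $F(\cdot,y)-f$ have a common modulus $\omega$ admissible for $\sigma$.*

b. *For each $x\in\Xi$, $F(x,\cdot)$ has Lipschitz constant $\phi$ on $H$.*

c. *$f(\Xi)$ is a neighborhood of the origin.*

d. *$\delta(f,\Xi)>0$, and $\delta(F(\cdot,y),\Xi)\ge c$ for each $y\in H$.*

*Then there are a neighborhood $V$ of $y_0$ and a function $x:V\to\Xi$ such that:*

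i. *$x(y_0)=x_0$;*

ii. *$x(\cdot)$ has Lipschitz constant $\phi/c$ on $V$;*

iii. *for each $y\in V$, $x(y)$ is the only solution of $F(x,y)=0$ in $\Xi$.*

PROOF. Let $\Omega\subset\Xi$ be a closed ball of positive radius about $x_0$. By (c) and (d), for small $R>0$ the inverse $s=f^{-1}$ is a Lipschitzian function from $B(0,R)$ into $\Omega$. Choose $\rho>0$ with $\rho+\omega(\rho/c)<R$, and let
$$V=\{y\in H:\phi\,d(y,y_0)<\rho\}.$$

For $y\in V$, apply Lemma 3.2 with $h=F(\cdot,y)-f$, so that $G=F(s(\cdot),y)$. Its three hypotheses follow from (a), (d) and (b) respectively. We obtain a solution $x(y)$, which is unique in $\Xi$ by (d). This proves (i) and (iii). For $y,y'\in V$,
$$c\,d(x(y),x(y'))\le\|F(x(y'),y)\|=\|F(x(y'),y)-F(x(y'),y')\|\le\phi\,d(y,y'),$$
which proves (ii). ∎

To recover [21, Theorem 3.2], let $d_0=\delta(f,\Xi)$ and $0<\epsilon<d_0$. Strong approximation lets us shrink $\Xi$ and $H$ so that each $F(\cdot,y)-f$ has Lipschitz constant $\epsilon$. Hypothesis (c) survives because $f^{-1}$ is Lipschitzian. Proposition 2.4 gives (a), and (d) holds with $c=d_0-\epsilon$. The resulting constant $\phi/(d_0-\epsilon)$ can be made as close to $\phi/d_0$ as we wish.

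Lemma 3.1 also has a global consequence. For a Hilbert space and $\sigma=1$ its angle condition is monotonicity.

**COROLLARY 3.4.** *Let $Z$ be a Banach space, and let $G:Z\to Z$ satisfy $I\angle_\sigma G$. Suppose that each point has a neighborhood on which $G$ has a modulus admissible for $\sigma$. If $Z$ is a Hilbert space and $\sigma=1$, it is enough that $G$ be continuous. Then $I+tG$ is onto for every $t>0$. If also $\delta(G,Z)>0$, then $G$ is onto.*

PROOF. The range of $g_t=I+tG$ is closed by (3.1) and open by Lemma 3.1, so it is $Z$.

In the special case only pointwise continuity is available, so we follow a single point $w$. Let $D>0$ be its distance from $g_t(Z)$, and put $p(z)=g_t(z)-w$. Here $\kappa=1$. The minimax argument for (3.4) applies to any finite subset of $Z$. Since $t\langle p(z),G(z)\rangle-\|p(z)\|^2=\langle p(z),w-z\rangle$, inequality (3.4) says that $\langle p(z),z-\bar z\rangle\ge0$, where $\bar z=w-tu$.

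We may choose these points $\bar z$ in a fixed ball. Indeed, $p$ satisfies $\langle\Delta p,\Delta z\rangle\ge\|\Delta z\|^2$. By Brouwer's theorem, each finite-dimensional subspace therefore contains a point $\bar z$ with $\|\bar z\|\le\|p(0)\|$ and $p(\bar z)$ orthogonal to the subspace. This point satisfies the inequality for every $z$ in the subspace. Weak compactness now gives one $\bar z$ that serves for all $z\in Z$. Taking $z=\bar z-\epsilon p(\bar z)$ and letting $\epsilon\downarrow0$ yields $p(\bar z)=0$, contradicting $D>0$. This is the classical argument of [3], [17].

For the last assertion, fix $w$ and solve $g_t(z_t)=tw$. By (3.1), $\|G(z_t)-G(0)\|\le\sigma^{-1}\|w-G(0)\|$, so the $z_t$ are bounded. Hence $G(z_t)=w-z_t/t\to w$ as $t\to\infty$. The range of $G$ is closed because $G$ is continuous and $\delta(G,Z)>0$. ∎

## 4. Sharpness of the exponent

This section constructs Hölder functions $G$ on Hilbert space that satisfy an angle bound although $I+G$ is not onto. One construction serves for angles near $\pi/2$, and another for angles near $\pi$.

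The first needs an auxiliary function, a relative of Kakutani's shift [14] and of the Lipschitzian retractions of a ball onto its sphere [1]. We write $|z|$ and $z\cdot z'$ for the norm and inner product of $\ell_2$, and $z^+$ for the coordinatewise positive part.

**LEMMA 4.1.** *There is a function $\xi$ from $\ell_2$ to its unit sphere such that for all $z,z'\in\ell_2$ and all positive numbers $a,a'$,*
$$|(z+3\xi(z))^+|>13/12,\tag{4.1}$$
$$\sqrt{aa'}\,|\xi(z/a)-\xi(z'/a')|\le3|z-z'|+|a-a'|.\tag{4.2}$$

PROOF. For $z=(z_n)_{n\ge0}$ put $R_n=(1+\sum_{i\ge n}z_i^2)^{1/2}$, and define
$$\xi_0=1/R_0,\qquad\xi_{n+1}=|z_n|/(R_nR_{n+1}).$$
Then $\xi_{n+1}^2=R_{n+1}^{-2}-R_n^{-2}$. So $\sum_{i\le n}\xi_i^2=R_n^{-2}$, and $|\xi|=1$.

Let $N$ be the first index with $R_N^2\le2$. On the indices $i\ge N$, the vector $z$ has norm at most $1$ and the nonnegative vector $\xi$ has norm at least $1/\sqrt2$. The left side of (4.1) is therefore at least $3/\sqrt2-1>13/12$.

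Each $R_n$ is at least $1$ and has Lipschitz constant $1$. Along a segment with velocity $\dot z$ we thus have, almost everywhere,
$$|\dot\xi_0|\le\xi_0|\dot z|,\qquad|\dot\xi_{n+1}|\le|\dot z_n|+2\xi_{n+1}|\dot z|.$$
Hence $\xi$ has Lipschitz constant $3$. Along the curve $\tau\mapsto e^\tau z$, the derivative of $\log R_n$ lies in $[0,1]$, so $|\dot\xi_n|\le\xi_n$ for every $n$. For $a\ge a'$ these two facts give
$$|\xi(z/a)-\xi(z'/a')|\le3|z-z'|/a+\log(a/a').$$
Since $\sqrt{aa'}\le a$ and $\sqrt{aa'}\log(a/a')\le a-a'$, we obtain (4.2). ∎

**THEOREM 4.2.** *Let $0<\alpha<1$, and suppose that either*

(a) *$\alpha<1/625$ and $\theta=\pi/2+\arcsin(25\sqrt\alpha)$, or*

(b) *$\theta=\pi-(1-\alpha)/35$.*

*Then there are a separable Hilbert space $E$, a constant $C$ and a function $G:E\to E$ such that $I+G$ is not onto and, for all pairs of points,*
$$\|\Delta G\|\le C\|\Delta x\|^\alpha,\qquad\langle\Delta x,\Delta G\rangle\ge\cos\theta\,\|\Delta x\|\|\Delta G\|.$$

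PROOF OF (a). We obtain $G(x)$ from a variational inequality on a tree.

*The space.* Let $\mathcal T$ be the set of finite sequences of nonnegative integers, including the empty sequence $\emptyset$. For $b\in\mathcal T$, write $|b|$ for its length and $bn$ for $b$ followed by $n$. For a real array $e=(e_b)_{b\in\mathcal T}$, let $e^b=(e_{bn})_{n\ge0}$ be the vector of its values at the children of $b$. Let $1_b$ be the indicator array of $b$. Set
$$q=\tfrac16,\quad p=\frac{2\alpha}{1+\alpha},\quad\beta=q^p,\quad\gamma=\sqrt{1-\beta^2},\quad\nu_j=\gamma^2\beta^{2j-2}.$$
Then $\sum_{j\ge1}\nu_j=1$ and $\nu_j-\nu_{j+1}=\gamma^2\nu_j$.

Let $E$ be the Hilbert space of arrays with inner product $\langle e,e'\rangle=\sum_b\nu_{|b|}e_be'_b$. Since $q<\beta$, the form $[e,e']=\sum_bq^{2|b|}e_be'_b$ is bounded on $E$. With $\|e\|_*^2=[e,e]$ we have
$$\sum_bq^{2|b|+2}e_b^2=q^2\|e\|_*^2,\qquad\sum_bq^{2|b|+2}|e^b|^2\le\|e\|_*^2.\tag{4.3}$$
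The set
$$K=\{a\in E: a_\emptyset=1,\ |a^b|\le a_b\text{ for all }b\}$$
is closed and convex, and contains $1_\emptyset$. It is bounded, because its elements satisfy $\sum_{|b|=j}a_b^2\le1$ for every $j$.

*The variational inequality.* To $x\in E$ associate the array $z_b=\nu_{|b|}q^{-2|b|}x_b$. For $a\in K$ and $e\in E$ define
$$S_x(a,e)=3\sum_bq^{2|b|+2}\,\xi(z^b/a_b)\cdot(a_be^b-e_ba^b).$$
When $a_b=0$ the last factor vanishes, and the term is read as zero. The term with index $b$ is bounded in absolute value by $3q^{2|b|+2}a_b(|e^b|+|e_b|)$, and so it is continuous in $a\in K$. By (4.3) and the Cauchy–Schwarz inequality, for fixed $e$ the series converges uniformly on $K$. Thus $S_x(a,e)$ is continuous in $a$, and it is a bounded linear functional of $e$. Also $S_x(a,a)=0$.

We seek $a\in K$ such that
$$[a,\tilde a-a]-S_x(a,\tilde a-a)\ge\langle x,\tilde a-a\rangle\quad\text{for all }\tilde a\in K.\tag{4.4}$$

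Let $x,x'\in E$, let $a,a'\in K$, and put $e=a-a'$. The vector
$$w_b=a'_ba^b-a_ba'^b=a_be^b-e_ba^b=a'_be^b-e_ba'^b$$
satisfies $|w_b|\le\min\{a_b,a'_b\}(|e^b|+|e_b|)$. Put $\rho_b=|w_b|/\sqrt{a_ba'_b}$, with $\rho_b=0$ if $a_ba'_b=0$. Then $\rho_b\le|e^b|+|e_b|$. The sums defining $S_x(a,e)$ and $S_{x'}(a',e)$ contain the same vectors $w_b$, so (4.2) gives
$$S_x(a,e)-S_{x'}(a',e)\le3\sum_bq^{2|b|+2}\big(3|z^b-z'^b|+|e_b|\big)\rho_b.\tag{4.5}$$

For $x=x'$, (4.3) bounds the right side by $3(q+q^2)\|e\|_*^2\le\|e\|_*^2$. The operator in (4.4) is therefore monotone on $K$, and it is continuous from the norm topology to the weak topology. By the theorem of Hartman and Stampacchia [11], the variational inequality for such an operator on a nonempty closed bounded convex subset of a Hilbert space has a solution. For each $x$ choose a solution $a$ of (4.4), and put $G(x)=a-1_\emptyset$.

*Every constraint is active.* Suppose that a solution has $|a^b|<a_b$ for some $b$. For each $n$ we may then take $\tilde a=a+\epsilon1_{bn}$ in (4.4), with $\epsilon>0$ small. Only the terms with indices $b$ and $bn$ contribute to $S_x(a,1_{bn})$, and they give
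$$S_x(a,1_{bn})\ge q^{2|b|+2}\big(3a_b\,\xi_n(z^b/a_b)-3q^2a_{bn}\big).$$
As $1+3q^2=13/12$, it follows that
$$\tfrac{13}{12}\,a_{bn}\ge z_{bn}+3a_b\,\xi_n(z^b/a_b)\quad\text{for all }n.$$
Since $a_{bn}\ge0$, (4.1) applied to $z^b/a_b$ yields $|a^b|>a_b$, a contradiction. Hence $|a^b|=a_b$ for all $b$. Consequently $\sum_{|b|=j}a_b^2=1$ for every $j$, and $\|G(x)\|=1$.

*The origin is not in the range of $I+G$.* Taking $\tilde a=1_\emptyset$ in (4.4) gives
$$\langle x,G(x)\rangle\ge[a,a-1_\emptyset]+S_x(a,1_\emptyset)\ge-3q^2>-1 .$$
The equation $x+G(x)=0$ would force $\langle x,G(x)\rangle=-1$.

*The angle.* Let $a,a'$ be the solutions for $x,x'$, so that $e=\Delta G$. Because all constraints are active,
$$\rho_b^2=2a_ba'_b-2\,a^b\cdot a'^b=|e^b|^2-e_b^2 .$$
(This is the chain rule for the Hellinger distance between the probability measures with masses $a_b^2$ and $a_b'^2$.) Put $N_j=\sum_{|b|=j}e_b^2$, so that $N_0=0$ and $N_j\le2$. Summation by parts gives
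$$\sum_b\nu_{|b|+1}\rho_b^2=\sum_{j\ge0}\nu_{j+1}(N_{j+1}-N_j)=\gamma^2\|e\|^2 .$$

Now $q^{2|b|+2}|z^b-z'^b|=\nu_{|b|+1}|x^b-x'^b|$. So the terms of (4.5) containing $z-z'$ sum to at most $9\gamma\|\Delta x\|\|e\|$. Since $\rho_b\le|e^b|$, (4.3) shows that the other terms sum to at most $3q\|e\|_*^2=\frac12\|e\|_*^2$. Adding (4.4) for $x$, with $\tilde a=a'$, to (4.4) for $x'$, with $\tilde a=a$, we obtain
$$\langle\Delta x,e\rangle\ge\|e\|_*^2-S_x(a,e)+S_{x'}(a',e)\ge\tfrac12\|e\|_*^2-9\gamma\|\Delta x\|\|e\|.\tag{4.6}$$
Finally $\gamma^2\le2p\log6\le4\alpha\log6$, so $9\gamma\le25\sqrt\alpha=-\cos\theta$.

*Hölder continuity.* As $9\gamma<1$, (4.6) gives $\|e\|_*^2\le4\|\Delta x\|\|e\|$. Also $N_j\le\min\{2,q^{-2j}\|e\|_*^2\}$. Split the sum
$$\|e\|^2=\gamma^2\beta^{-2}\sum_{j\ge1}q^{2pj}N_j$$
according to whether $q^j\le\|e\|_*$. Since $0<p<1$, the two parts are bounded by geometric series, and we get $\|e\|^2\le C_1\|e\|_*^{2p}$ with $C_1$ depending only on $\alpha$. Hence $\|e\|^{2-p}\le C_1(4\|\Delta x\|)^p$. As $p/(2-p)=\alpha$, part (a) is proved.

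PROOF OF (b). We use Schoenberg's embedding [22] of the metric $\|x-x'\|^\alpha$ into Hilbert space, followed by a shift of coordinates.

Let $J$ be the disjoint union of countably infinite sets $J_0,J_1,\dots$, and let $E=\ell_2(J)$. Let $P_n$ be the projection onto the coordinates in $J_0\cup\dots\cup J_{n-1}$, with $P_0=0$. Let $M$ be the set of finitely supported multi-indices on $J$. For $\lambda>0$ define $\psi_\lambda:E\to\ell_2(M)$ by
$$\psi_\lambda(x)_\mu=e^{-\lambda\|x\|^2}(2\lambda)^{|\mu|/2}x^\mu/\sqrt{\mu!}\,.$$
The exponential series gives $\langle\psi_\lambda(x),\psi_\lambda(x')\rangle=e^{-\lambda\|\Delta x\|^2}$.

Let $\nu$ be the multiple of $\lambda^{-1-\alpha}d\lambda$ on $(0,\infty)$ for which $\int(1-e^{-\lambda r})\,d\nu=r^\alpha$. In $W=L^2(\nu;\ell_2(M))$ put $\Phi(x)(\lambda)=(\psi_\lambda(x)-\psi_\lambda(0))/\sqrt2$. Then $\|\Delta\Phi\|=\|\Delta x\|^\alpha$.

Let $W_n\subset W$ be the subspace corresponding to the multi-indices supported in $J_0\cup\dots\cup J_{n-1}$. Choose a linear isometry $U$ of $W$ into $E$ that maps $W_0$ into $\ell_2(J_0)$, and $W_n\ominus W_{n-1}$ into $\ell_2(J_n)$ for $n\ge1$. Put $G=U\Phi$, so that
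$$\|\Delta G\|=\|\Delta x\|^\alpha.\tag{4.7}$$

Fix $x\ne x'$, and let $u=\Delta x/\|\Delta x\|$ and $v=\Delta G/\|\Delta G\|$. For a given $n$ put
$$m=\|u-P_nu\|^2,\quad A=\frac{\|x-P_nx\|^2}{\|\Delta x\|^2},\quad A'=\frac{\|x'-P_nx'\|^2}{\|\Delta x\|^2},\quad S=A+A'.$$
The triangle inequality gives $(\sqrt A-\sqrt{A'})^2\le m\le2S$. Restricted to the multi-indices defining $W_n$, the inner product of $\psi_\lambda(x)$ and $\psi_\lambda(x')$ equals
$$\exp\big(-\lambda\|x\|^2-\lambda\|x'\|^2+2\lambda\langle P_nx,P_nx'\rangle\big).$$
Applying this to the pairs $(x,x)$, $(x',x')$ and $(x,x')$, and integrating, we find
$$\|P_{n+1}v\|^2=\big[(1-m+S)^\alpha-S^\alpha\big]+\big[S^\alpha-\tfrac12(2A)^\alpha-\tfrac12(2A')^\alpha\big].$$

Suppose that $m>0$. The first bracket is nonincreasing in $S$, so it is at most
$$(1-m/2)^\alpha-(m/2)^\alpha\le1-\alpha m/2-(m/2)^\alpha .$$
With $D=|A-A'|/S\le1$, the second bracket equals $S^\alpha[1-\frac12(1+D)^\alpha-\frac12(1-D)^\alpha]$. The last factor is a power series in $D^2$ with nonnegative coefficients and no constant term, so it is at most $(1-2^{\alpha-1})D^2$. Since $D^2\le D^{2\alpha}\le(2m/S)^\alpha$, the second bracket is at most $(1-2^{\alpha-1})(2m)^\alpha$.

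Write $\epsilon=1-\alpha$ and $w=2^{-\epsilon}$. Because $0\le w(2-w)\le1$,
$$2^{-\alpha}-2^\alpha+2^{2\alpha-1}=\tfrac12(w^{-1}-4w+4w^2)\ge\tfrac12w^3 .$$
Combining these estimates,
$$\|v-P_{n+1}v\|^2\ge\tfrac12m\big(\alpha+(8m)^{-\epsilon}\big).$$
The right side increases with $m$. At $m=1/196$ it is at least $(1+\epsilon)/196$, since $24.5^\epsilon\ge1+3\epsilon$. Using $\sqrt{1+\epsilon}\ge1+2\epsilon/5$, we conclude that
$$\|u-P_nu\|\ge\tfrac1{14}\quad\Longrightarrow\quad\|v-P_{n+1}v\|\ge\tfrac1{14}+\tfrac{\epsilon}{35}.$$

If $\|u+v\|\le\epsilon/35$, then induction from $n=0$ gives $\|u-P_nu\|\ge1/14$ for all $n$, which is impossible. So $\|u+v\|>\epsilon/35$, and the angle between $u$ and $v$ is less than $\pi-\epsilon/35=\theta$.

If $I+G$ were onto, then by (3.1) and (4.7) its inverse would satisfy a Hölder condition with exponent $1/\alpha>1$ on all of $E$. The inverse would then be constant, which is absurd. ∎

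For $0<\alpha<1$, consider Theorem 3.3 for Hilbert spaces $Z$, with $\sigma=\sin\theta$ and with the admissible modulus replaced by any modulus of the form $Cr^\alpha$. Let $\theta^*(\alpha)$ be the supremum of the $\theta\in[\pi/2,\pi)$ for which that statement is true.

**COROLLARY 4.3.** *For $0<\alpha<1$,*
$$\frac\pi2+2\arctan\sqrt\alpha\le\theta^*(\alpha)\le\min\Big\{\frac\pi2+40\sqrt\alpha,\ \pi-\frac{1-\alpha}{35}\Big\},$$
*and hence (1.1) holds. In the Hilbert-space case of Theorem 3.3, admissibility can be replaced by the condition $\omega(0+)=0$ if and only if $\sigma=1$.*

PROOF. The lower bound follows from Theorem 3.3 and the identity
$$\frac{1-\sin\theta}{1+\sin\theta}=\tan^2\Big(\frac\theta2-\frac\pi4\Big).$$

For the upper bounds, take $G$ from Theorem 4.2. The range of $I+G$ is closed by (3.1) and is not all of $E$, so it contains a boundary point $y_0=x_0+G(x_0)$. Let
$$F(x,y)=x+G(x)-y,\qquad f(x)=x-x_0 .$$
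The angle between $\Delta x$ and $\Delta x+\Delta G$ is at most $\theta$, and hypothesis (d) follows from (3.1). So all the hypotheses hold, with the modulus $Cr^\alpha$ in place of an admissible one. Yet $F(x,y)=0$ has no solution for certain $y$ arbitrarily near $y_0$.

This gives the upper bounds, because $\arcsin(25\sqrt\alpha)\le40\sqrt\alpha$ for $\alpha<1/625$, while $40\sqrt\alpha>\pi/2$ otherwise. The remaining inequalities in (1.1) follow from
$$2\arctan\sqrt\alpha\ge\frac\pi2\sqrt\alpha\ge\frac\pi2\alpha .$$
For the last assertion, note that $\alpha(1)=0$ and that $\theta^*(\alpha)\to\pi/2$ as $\alpha\downarrow0$. ∎

Whether the lower bound in Corollary 4.3 is the exact value of $\theta^*(\alpha)$ remains open. We also do not claim that $1-\sigma/2$ is the best exponent for general normed spaces.

## 5. Extension to generalized equations

Let $X$, $Y$, $Z$ and $H$ be as in Theorem 3.3, let $\Omega$ be a closed neighborhood of $x_0$, and let $T$ be a multifunction from $\Omega$ to $Z$. Given $F:\Omega\times H\to Z$, we consider
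$$0\in F(x,y)+T(x),\tag{5.1}$$
and suppose that $x_0$ solves (5.1) for $y=y_0$.

Let $f:\Omega\to Z$ satisfy $f(x_0)=F(x_0,y_0)$. We assume that $f+T$ is strongly regular, in the following form of the definition in [20]. For each $z$ in a ball $B=B(0,R)$ with $R>0$, the inclusion $z\in f(x)+T(x)$ has exactly one solution $s(z)$ in $\Omega$, and $s$ is Lipschitzian. Put
$$\Gamma=\{(x,n):x\in\Omega,\ n\in T(x),\ f(x)+n\in B\}.$$

**THEOREM 5.1.** *In this setting, assume that for some $\sigma\in(0,1]$ and $c>0$:*

(a) *The functions $h_y=F(\cdot,y)-f$, $y\in H$, have a common modulus $\omega$ admissible for $\sigma$.*

(b) *For each $x\in\Omega$, $F(x,\cdot)$ has Lipschitz constant $\phi$ on $H$.*

(c) *For each $y\in H$ and all $(x,n),(x',n')\in\Gamma$, the vectors $u=\Delta f+\Delta n$ and $v=\Delta F(\cdot,y)+\Delta n$ satisfy*
$$\|v\|\ge c\,d(x,x'),\qquad\|v+\lambda u\|\ge\sigma\|v\|\quad\text{for all }\lambda\ge0 .$$

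*Then there are neighborhoods $U$ of $x_0$ and $V$ of $y_0$ such that, for each $y\in V$, (5.1) has exactly one solution $x(y)$ in $U$. Moreover $x(y_0)=x_0$, and $x(\cdot)$ has Lipschitz constant $\phi/c$.*

PROOF. Put $G_y=I+h_y\circ s$. For $z\in B$, the pair $(x,n)=(s(z),z-f(s(z)))$ belongs to $\Gamma$, and
$$z=f(x)+n,\qquad G_y(z)=F(x,y)+n .$$
So (c) gives hypotheses 1 and 2 of Lemma 3.2. Since $s(0)=x_0$, we have $\|G_y(0)\|\le\phi\,d(y,y_0)$, and hypothesis 3 holds for all $y$ in some neighborhood $V$ of $y_0$.

For these $y$ let $z(y)$ be a zero of $G_y$, with $z(y_0)=0$. Then $x(y)=s(z(y))$ solves (5.1), and
$$c\,d(x(y),x(y'))\le\|G_y(z(y'))\|=\|G_y(z(y'))-G_{y'}(z(y'))\|\le\phi\,d(y,y').$$

We have $\|h_y(x)\|\le\omega(d(x,x_0))+\phi\,d(y,y_0)$. So we can choose a neighborhood $U\subset\Omega$ of $x_0$, and shrink $V$, so that $\|h_y(x)\|\le R$ on $U\times V$ and $x(V)\subset U$. If $x\in U$ solves (5.1) for some $y\in V$, then $z=-h_y(x)$ lies in $B$ and in $f(x)+T(x)$. Hence $x=s(z)$ and $G_y(z)=0$. The first inequality in (c) then gives $x=x(y)$. ∎

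For a variational inequality over a closed convex set $C$ in a Hilbert space $X=Z$, the multifunction $T$ is the normal cone to $C$. The choice $f(x)=F(x_0,y_0)+x-x_0$ is then always strongly regular for small $R$, since $s(z)$ is the projection of $x_0-F(x_0,y_0)+z$ onto $C$. With this choice Theorem 5.1 applies, under (a)–(c), without any linearization of $F$.

## References

[1] Benyamini, Y. and Sternfeld, Y. (1983). Spheres in Infinite-Dimensional Normed Spaces Are Lipschitz Contractible. *Proc. Amer. Math. Soc.* **88**, 439–445.

[2] Brito, J. M. M., Lara, F. and Yuan, J. (2026). Beyond Monotone Operators: Zarantonello-type Surjectivity Theorems and the Proximal Point Algorithm. arXiv:2611.23997.

[3] Browder, F. E. (1963). The Solvability of Non-Linear Functional Equations. *Duke Math. J.* **30**, 557–566.

[4] Chaffey, T., Kharitenko, A., Forni, F. and Sepulchre, R. (2024). A Homotopy Theorem for Incremental Stability. arXiv:2412.01580.

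[5] Chen, C., Zhao, D. and Khong, S. Z. (2021). The Singular Angle of Nonlinear Systems. arXiv:2109.01629.

[6] Cibulka, R. and Dontchev, A. L. (2016). A Nonsmooth Robinson's Inverse Function Theorem in Banach Spaces. *Math. Programming* **156**, 257–270.

[7] Clarke, F. H. (1976). On the Inverse Function Theorem. *Pacific J. Math.* **64**, 97–102.

[8] Debrunner, H. and Flor, P. (1964). Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* **15**, 445–447.

[9] Deimling, K. (1974). Zeros of Accretive Operators. *Manuscripta Math.* **13**, 365–374.

[10] Dontchev, A. L. and Rockafellar, R. T. (2009). Robinson's Implicit Function Theorem and Its Extensions. *Math. Programming* **117**, 129–147.

[11] Hartman, P. and Stampacchia, G. (1966). On Some Non-Linear Elliptic Differential-Functional Equations. *Acta Math.* **115**, 271–310.

[12] Ives, D. and Preiss, D. (2021). Solution to a Problem of Nirenberg Concerning Expansive Maps. *Proc. Amer. Math. Soc.* **149**, 301–310.

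[13] Izmailov, A. F. (2014). Strongly Regular Nonsmooth Generalized Equations. *Math. Programming* **147**, 581–590.

[14] Kakutani, S. (1943). Topological Properties of the Unit Sphere of a Hilbert Space. *Proc. Imp. Acad. Tokyo* **19**, 269–271.

[15] Kovalev, L. V., Onninen, J. and Rajala, K. (2010). Invertibility of Sobolev Mappings under Minimal Hypotheses. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **27**, 517–528.

[16] Krasnosel'skii, M. A. and Krein, S. G. (1956). On a Class of Uniqueness Theorems for the Equation $y'=f(x,y)$. *Uspekhi Mat. Nauk* **11**, 209–213.

[17] Minty, G. J. (1962). Monotone (Nonlinear) Operators in Hilbert Space. *Duke Math. J.* **29**, 341–346.

[18] Morel, J.-M. and Steinlein, H. (1984). On a Problem of Nirenberg Concerning Expanding Maps. *J. Funct. Anal.* **59**, 145–150.

[19] Páles, Z. (1997). Inverse and Implicit Function Theorems for Nonsmooth Maps in Banach Spaces. *J. Math. Anal. Appl.* **209**, 202–220.

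[20] Robinson, S. M. (1980). Strongly Regular Generalized Equations. *Math. Oper. Res.* **5**, 43–62.

[21] Robinson, S. M. (1991). An Implicit-Function Theorem for a Class of Nonsmooth Functions. *Math. Oper. Res.* **16**, 292–309.

[22] Schoenberg, I. J. (1938). Metric Spaces and Positive Definite Functions. *Trans. Amer. Math. Soc.* **44**, 522–536.
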